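\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,natbib,geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\mF}{\mathcal{F}}

\title{Normal-theory group sequential boundaries are valid up to an absolute constant for all martingale scores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound the type~I error of a group sequential score test by a constant multiple of its normal-theory value, with no limit theorem and no restriction on the strength of dependence. The score may be any square-integrable martingale, provided that information is measured as one third of the sum of squared scores plus two thirds of the sum of their conditional variances. The constant is $11.4$ for an arbitrary boundary and $5.70$ for a class containing the standard designs. It does not depend on the sample size, the number of analyses, the level, or the law of the data. The constant $5.70$ also applies to standard sequential chi-squared tests in every dimension. For symmetric scores we show that the Eaton--Pinelis inequality extends from one threshold to arbitrary boundaries with its constant $2e^3/9$ unchanged. The results cover Poisson regression with a fixed number of random group effects, where the quasi-maximum likelihood estimator need not even be consistent.
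\end{abstract}

\section{Introduction and background}\label{sec:intro}

A group sequential design specifies information levels $0<t_1<\dots<t_K$ and boundaries $b_1,\dots,b_K$. The trial stops and rejects its null hypothesis if the score statistic at information $t_k$ is at least $b_k$. The boundaries are computed as though the score were a standard Brownian motion $B$, so the nominal type~I error is
\begin{equation}\label{alpha}
\alpha=\PP(B_{t_k}\ge b_k\text{ for some }k\le K).
\end{equation}
\citet{JT97} justified \eqref{alpha} asymptotically for independent observations. They suggested that correlated observations could be handled through conditional scores, given a law of large numbers for the information and a central limit theorem for the scores. \citet{AB26}, continuing \citet{AB25}, took up this suggestion. They sought finite-sample guarantees with known constants for quasi-maximum likelihood estimators (QMLEs), allowing misspecification and dependence within independent groups.

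Bounding the distance to normality can give such a guarantee only when that distance is small. With a few strongly dependent groups it need not be small, however many observations they contain; Section~\ref{sec:pois} shows this for the main example of \citet{AB26}. An additive bound also says little once it exceeds $\alpha$. We therefore ask about the error rate directly. \emph{By what factor can the true type~I error exceed \eqref{alpha}, if neither limit theorem is available?}

The answer is an absolute constant, provided that information is measured correctly. Let $\xi_1,\xi_2,\dots$ be martingale differences with conditional variances at most $\sigma_1^2,\sigma_2^2,\dots$, and put
\begin{equation}\label{clock}
M_n=\sum_{i\le n}\xi_i,\qquad V_n=\frac13\sum_{i\le n}\xi_i^2+\frac23\sum_{i\le n}\sigma_i^2 .
\end{equation}
Theorem~\ref{thm:main} states that
\begin{equation}\label{headline}
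\PP(M_n\ge b_k\text{ and }V_n\le t_k\text{ for some }n,k)\le 5.70\,\alpha
\end{equation}
whenever $b_k/t_k$ is nonincreasing, and that $11.4\,\alpha$ is a bound for every design. The left side can be made arbitrarily close to $\alpha$ or larger, so this determines the worst-case error of every design up to a constant. Theorem~\ref{thm:vec} is a dimension-free version for vector scores. Theorem~\ref{thm:sym} treats symmetric scores, for which the conditional variances need not be known. No weights other than $1/3$ and $2/3$ in \eqref{clock} permit such a result.

The proof has two parts. We first show that the heat flow of $(x-a)_+^4$, evaluated along $(V_n,M_n)$, is a supermartingale. We then construct a mixture of these supermartingales that is at least one on the rejection region and has initial value at most $5.70\,\alpha$. The construction runs backwards through the analyses. Its cost at analysis $k$ is charged to the Brownian paths whose \emph{last} crossing occurs there, which is why no factor depending on $K$ appears.

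\subsection{Other related literature}

The normalization \eqref{clock} is due to \citet{Delyon09}, who proved that $\exp(\lambda M_n-\lambda^2V_n/2)$ is a supermartingale. For the symmetric analogue see \citet{dlP99}. Mixing over $\lambda$, as in \citet{RS70}, gives the time-uniform bounds developed by \citet{Howard21}. Such mixtures cannot give \eqref{headline}. A mixture that reaches one at $(t_k,b_k)$ has initial value at least $\exp(-b_k^2/2t_k)$. With $z=\min_k b_k/\sqrt{t_k}>0$, the resulting bound therefore exceeds $\alpha$ by a factor of at least $\sqrt{2\pi}\,z/K$, which is unbounded as $\alpha\to0$.

Bounds of the exact Gaussian order originate in the study of Student's statistic under symmetry by \citet{Efron69} and \citet{Eaton74}. \citet{Pinelis94} proved Eaton's conjecture and a chi-squared version of it, and \citet{BD15} found the best constant for one threshold. We take the use of truncated powers, and the constants $c_r$ below, from this work and from \citet{Pinelis98}. For martingales with bounded increments and a constant boundary see \citet{Bentkus04} and \citet{Pinelis06}; \citet{KZ21} pass to curved boundaries by a union bound. \citet{NVV} treat a constant boundary for dyadic martingales with bounded square function. \citet{Pinelis09} allows independent asymmetric summands, using a normalizer that depends on their entire distributions. To our knowledge \eqref{headline} is new even for $K=1$, and the comparison for arbitrary boundaries is new even for sums of random signs.

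Additive Gaussian approximations over rectangles, with optimal rates, are given by \citet{CCKK} for independent vectors and by \citet{SuSun} for martingales. \citet{MWS} prove asymptotic validity of group sequential methods under martingale dependence. Those results are informative when individual increments are negligible, which we do not assume.

\section{Conditional scores and dependent data}\label{sec:results}

\subsection{Notation and the fixed-sample inequality}

Let $(\mF_n)_{n\ge0}$ be a filtration. The variable $\xi_n$ is $\mF_n$-measurable, $\sigma_n^2$ is finite and $\mF_{n-1}$-measurable, and
\begin{equation}\label{mart}
\E[\xi_n\mid\mF_{n-1}]=0,\qquad \E[\xi_n^2\mid\mF_{n-1}]\le\sigma_n^2 .
\end{equation}
The index $n$ may count observations, clusters or whole groups. In a correctly specified regular model, \eqref{mart} holds with $\xi_n$ the conditional score and $\sigma_n^2$ the conditional information, whatever the dependence. Under misspecification, $\xi_n$ may be the quasi-score summed over a cluster with arbitrary internal dependence. Then \eqref{mart} requires only the correct conditional mean and an upper bound on the variance.

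Write $Z,Z_1,Z_2,\dots$ for independent standard normal variables, and let
\[
c_r=r!\,(e/r)^r,\qquad\text{so that}\qquad c_3=2e^3/9<4.47,\quad c_5<5.70 .
\]
For independent random signs $\varepsilon_i$ and constants $s_i$, the Eaton--Pinelis inequality is
\begin{equation}\label{EP}
\PP\Big(\sum_i s_i\varepsilon_i\ge b\Big)\le c_3\,\PP\Big(\sum_i s_iZ_i\ge b\Big).
\end{equation}

\subsection{Non-asymptotic bounds for group sequential tests}

\begin{theorem}\label{thm:main}
Assume \eqref{mart}, and define $M_n,V_n$ by \eqref{clock} and $\alpha$ by \eqref{alpha}. If
\begin{equation}\label{star}
b_1/t_1\ge b_2/t_2\ge\dots\ge b_K/t_K,
\end{equation}
then
\begin{equation}\label{main}
\PP(M_n\ge b_k\text{ and }V_n\le t_k\text{ for some }n\ge0,\ k\le K)\le c_5\,\alpha .
\end{equation}
Without \eqref{star}, the bound holds with $2c_5$ in place of $c_5$.
\end{theorem}

The proofs of the results in this section are in Appendix~\ref{app:proofs}.

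Condition \eqref{star} holds for the O'Brien--Fleming, Pocock and Wang--Tsiatis designs, and whenever $b_k=b(t_k)$ for a positive concave function $b$ on $(0,\infty)$. Since \eqref{main} covers all $n$ at once, the $k$th analysis may use the last $n$ with $V_n\le t_k$, although this is not a stopping time. Stopping early for futility does not affect the bound, as long as $\alpha$ is computed without it. Two-sided tests follow by applying the theorem to $\pm M$, and repeated confidence sets follow by inverting the tests.

Since the constant is free of $K$, continuous monitoring is also covered.

\begin{corollary}\label{cor:curve}
Assume \eqref{mart}. Let $b$ be continuous on an interval $I\subset(0,\infty)$, with $b(t)/t$ nonincreasing. Then
\[
\PP(V_n\in I\text{ and }M_n>b(V_n)\text{ for some }n)\le c_5\,\PP(B_t\ge b(t)\text{ for some }t\in I).
\]
\end{corollary}

Next let $\xi_n$ take values in $\R^d$, $d\ge2$. Suppose that $\E[\xi_n\mid\mF_{n-1}]=0$ and $\E[\xi_n\xi_n^T\mid\mF_{n-1}]\preceq\Sigma_n$, where $\Sigma_n$ is $\mF_{n-1}$-measurable and $\preceq$ is the positive semidefinite order. Put
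\[
M_n=\sum_{i\le n}\xi_i,\qquad V_n=\frac13\sum_{i\le n}(\xi_i\xi_i^T+2\Sigma_i).
\]
Let $B$ now be a standard Brownian motion in $\R^d$, and let $\chi_p$ denote the norm of a standard normal vector in $\R^p$.

\begin{theorem}\label{thm:vec}
If $b_1/\sqrt{t_1}\ge\dots\ge b_K/\sqrt{t_K}\ge\E\chi_{d+4}$, then
\[
\PP(\|M_n\|\ge b_k\text{ and }V_n\preceq t_kI_d\text{ for some }n,k)\le c_5\,\PP(\|B_{t_k}\|\ge b_k\text{ for some }k).
\]
\end{theorem}

The monotonicity holds for chi-squared designs of Pocock or O'Brien--Fleming type. The last condition holds if the final chi-squared critical value $b_K^2/t_K$ is at least $d+4$. The scores may first be standardized by any nonrandom matrix.

\subsection{Symmetric scores}

Under misspecification a bound on the conditional variance may be unavailable. For symmetric scores the empirical (sandwich) information can be used alone, no moments are needed, and the constant improves.

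\begin{theorem}\label{thm:sym}
(i) Suppose that each $\xi_n$ is real and conditionally symmetric given $\mF_{n-1}$. Then Theorem~\ref{thm:main} holds with $V_n=\sum_{i\le n}\xi_i^2$ and with $c_3$ in place of $c_5$.

(ii) Let $\xi_1,\dots,\xi_N$ be martingale differences with $|\xi_i|\le s_i$ for constants $s_i>0$. For all $b_1,\dots,b_N\in(-\infty,\infty]$,
\begin{equation}\label{seqEP}
\PP\Big(\sum_{i\le n}\xi_i\ge b_n\text{ for some }n\Big)\le c_3\,\PP\Big(\sum_{i\le n}s_iZ_i\ge b_n\text{ for some }n\Big).
\end{equation}
\end{theorem}

Part (ii) extends \eqref{EP} to every boundary with the same constant. It also covers error spending \citep{LD83}. Suppose the cluster scores are independent and symmetric, and the boundaries are computed from the observed values of $\sum\xi_i^2$ so as to spend at most $\alpha$. Conditioning on all the $|\xi_i|$ and discarding zero scores, \eqref{seqEP} shows that the level is at most $c_3\alpha$.

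\subsection{What cannot be improved}

\begin{proposition}\label{prop:sharp}
(i) For every design, the supremum of the left side of \eqref{main} over all sequences satisfying \eqref{mart} is at least $\alpha$.

(ii) None of the constants in Theorems~\ref{thm:main} and \ref{thm:sym} can be replaced by $3.17$.

(iii) If $V_n$ is replaced by $\sum_{i\le n}\{w\xi_i^2+(1-w)\sigma_i^2\}$, with $w\in[0,1]$ and $w\ne1/3$, then \eqref{main} fails for every finite constant, even under \eqref{star}.
\end{proposition}

In particular, neither the conditional information nor the sandwich information suffices alone.

\section{Poisson regression with random group effects}\label{sec:pois}

\subsection{Set up}

Let $G_1,G_2,\dots$ be successive groups of observations with fixed covariates $x_i\in\R^d$, and write $e_i=\exp(x_i^T\theta_0)$. Given the past and a group effect $U_n$, the counts $Y_i$, $i\in G_n$, are independent Poisson variables with means $e_ie^{U_n}$. We assume that
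\begin{equation}\label{U}
\E[e^{U_n}\mid\mF_{n-1}]=1,\qquad \mathrm{Var}(e^{U_n}\mid\mF_{n-1})\le v,
\end{equation}
where $\mF_n$ is generated by the counts and effects of the first $n$ groups. \citet{AB26} consider the case of i.i.d.\ effects. The QMLE $\widehat\theta_n$ maximizes the Poisson likelihood of the first $n$ groups with the effects omitted.

With a fixed number of groups, the usual normal limit fails. Take one group, only an intercept, and $\mathrm{Var}(e^{U_1})=v>0$. As $|G_1|\to\infty$ we have $\widehat\theta_1\to\theta_0+U_1$, while the sandwich variance computed under the true law tends to $v$. The standardized QMLE therefore tends to $U_1/\sqrt v$. This is never standard normal, because $U_1\sim N(0,v)$ would give $\E e^{U_1}>1$. So the root-$n$ rate stated after Corollary~3.1 of \citet{AB26} cannot hold in general for fixed $v>0$.

\subsection{Non-asymptotic bounds}

The group quasi-scores $\xi_n=\sum_{i\in G_n}(Y_i-e_i)x_i$ are nevertheless martingale differences. Conditioning on $U_n$ shows that their conditional covariances are bounded by
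\[
\Sigma_n=\sum_{i\in G_n}e_ix_ix_i^T+v\Big(\sum_{i\in G_n}e_ix_i\Big)\Big(\sum_{i\in G_n}e_ix_i\Big)^T .
\]
Whenever $\widehat\theta_n$ solves the likelihood equations,
\[
M_n=\sum_{i\in G_1\cup\dots\cup G_n}\big(e^{x_i^T\widehat\theta_n}-e^{x_i^T\theta_0}\big)x_i .
\]
Thus $M_n$ is exactly the error of the QMLE in the mean-value parametrization, and Section~\ref{sec:results} gives the following.

\begin{corollary}
Assume \eqref{U}. For all group sizes, every $u\in\R^d$ and every design satisfying \eqref{star},
\[
\PP(u^TM_n\ge b_k\text{ and }u^TV_nu\le t_k\text{ for some }n,k)\le5.70\,\alpha .
\]
Theorem~\ref{thm:vec} applies to $AM_n$ and $AV_nA^T$ for every fixed matrix $A$ with at least two rows.
\end{corollary}

\section{A design example}\label{sec:example}

In a randomized trial, \eqref{mart} can hold by design. Suppose that cluster $n$ receives treatment $A_n\in\{0,1\}$ with a probability $\pi_n$ that may depend on earlier data. Let $r_n$ be its summed residual under any working model fitted without the treatment labels, and keep $r_n$ fixed once it has entered an analysis. Under the null hypothesis that treatment affects no outcome, condition on all outcomes and covariates. Then \eqref{mart} holds with
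\[
\xi_n=(A_n-\pi_n)r_n,\qquad\sigma_n^2=\pi_n(1-\pi_n)r_n^2 .
\]
Here $V_n$ is observable, nuisance parameters have been estimated, and outcomes may be arbitrarily dependent within and between clusters.

For four equally spaced analyses, the tabulated two-sided $1\%$ boundaries are $b_k=2.609\sqrt{t_4}$ for O'Brien--Fleming and $b_k=2.939\sqrt{t_k}$ for Pocock \citep{JT00}. To the accuracy of the tables, both have level at most $5.7\%$ for every sample size, and at most $4.5\%$ if every $\pi_n=1/2$. For comparison, Delyon's inequality applied to the line through the first and last boundary points gives $6.7\%$ and $4.3\%$, respectively. At such levels the two methods are comparable, and either may be smaller. As $\alpha\to0$ with $K$ fixed, the exponential bound loses an unbounded factor and ours does not.

\section{Conclusions}

Limit theorems are needed to show that a group sequential score test has approximately its nominal level. They are not needed to control the level within a constant factor. For that, a correct conditional mean together with a variance bound is enough, and so is conditional symmetry. The best constant under \eqref{star} lies between $3.17$ and $5.70$, and we have not determined it. We also do not know whether the extra factor of two for boundaries violating \eqref{star} is necessary. By \eqref{seqEP} it is not needed when the increments have deterministic bounds and these define the information.

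\appendix

\section{A family of supermartingales}\label{app:super}

Write $\partial_y$ for the derivative in the direction $y\in\R^d$, where now $d\ge1$. Call a $C^2$ function $f:\R^d\to[0,\infty)$ \emph{admissible} if it and its first two derivatives have polynomial growth and, for all $x$ and $y$,
\begin{enumerate}
\item[(F1)] the function $s\mapsto f(x+sy)$ has a convex second derivative;
\item[(F2)] $f(x)+\partial_yf(x)+\frac13\partial_y^2f(x)\ge0$.
\end{enumerate}
Scaling $y$ in (F2) shows that $f$ is convex. Both conditions are preserved by Gaussian convolution.

\begin{lemma}\label{lem:adm}
The functions $(x-a)_+^4$ on $\R$, for $a\in\R$, and $(\|x\|-a)_+^4$ on $\R^d$, for $a\ge0$, are admissible.
\end{lemma}

\begin{proof}
In both cases $f=g^4$ with $g$ convex. Where $g>0$, the expression in (F2) equals
\[
g^2(g+2\partial_yg)^2+\tfrac43g^3\partial_y^2g\ge0,
\]
and where $g=0$ it vanishes. Condition (F1) is clear for the first function.

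For the second, parametrize a line so that $\|x\|=\rho=(s^2+\ell^2)^{1/2}$. The function $(\rho-a)_+^4$ is $C^3$ in $s$. The fourth derivatives of $\rho^4,\rho^3,\rho^2,\rho$ are $24$, $9\ell^4/\rho^5$, $0$ and $3\ell^2(4s^2-\ell^2)/\rho^7$. Put $\gamma=a/\rho$ and $\beta=\ell^2/\rho^2$. On $\{\rho>a\}$ both lie in $[0,1]$, and
\[
\frac{d^4}{ds^4}(\rho-a)^4=12\{2-3\gamma\beta^2-\gamma^3\beta(4-5\beta)\}.
\]
The expression in braces has $\gamma$-derivative $-3\beta\{(1-\gamma^2)\beta+4\gamma^2(1-\beta)\}\le0$, and it equals $2(1-\beta)^2$ at $\gamma=1$. It is therefore nonnegative.
\end{proof}

For a symmetric matrix $T$, define $p_T(x)=\E f(x+N_T)$ with $N_T\sim N(0,T)$ if $T\succeq0$, and $p_T(x)=0$ otherwise.

\begin{lemma}\label{lem:super}
Let $f$ be admissible, $\E\xi=0$ and $\E\xi\xi^T\preceq\Sigma$. Then for all $T$ and $x$,
\[
\E\,p_{T-(\xi\xi^T+2\Sigma)/3}(x+\xi)\le p_T(x).
\]
Hence $p_{T-V_n}(M_n)$ is a nonnegative supermartingale.
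\end{lemma}

\begin{proof}
Let $S=T-2\Sigma/3$. If $S\not\succeq0$ the left side vanishes, so assume $S\succeq0$. We claim that for every $y$,
\begin{equation}\label{pointwise}
p_{S-yy^T/3}(x+y)\le p_S(x)+\partial_yp_S(x)+\tfrac13\partial_y^2p_S(x).
\end{equation}
If $S-yy^T/3\not\succeq0$, this is (F2) for $p_S$. Otherwise put $G(z)=p_{S-yy^T/3}(x+zy/\sqrt3)$. The left side of \eqref{pointwise} is $G(\sqrt3)$. By Gaussian integration by parts, the right side is
\[
\E[G(Z)+\sqrt3\,G'(Z)+G''(Z)]=\E[G(Z)\,Z(Z+\sqrt3)].
\]
Let $Q$ be the polynomial of degree at most three that interpolates $G$ at $-\sqrt3$ and $0$, and doubly at $\sqrt3$. Since $G''$ is convex, the fourth divided differences of $G$ are nonnegative. So $G(z)-Q(z)$ is a nonnegative multiple of $z(z+\sqrt3)(z-\sqrt3)^2$, and
\[
\{G(z)-Q(z)\}\,z(z+\sqrt3)\ge0\quad\text{for all }z.
\]
Moreover $\E[Z^j\,Z(Z+\sqrt3)]=(\sqrt3)^j$ for $j=0,1,2,3$. Therefore
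\[
\E[G(Z)Z(Z+\sqrt3)]\ge\E[Q(Z)Z(Z+\sqrt3)]=Q(\sqrt3)=G(\sqrt3),
\]
which proves \eqref{pointwise}.

Put $y=\xi$ and take expectations. Since $p_S$ is convex, the result is at most $p_S(x)+\frac13\mathrm{tr}\{\Sigma\nabla^2p_S(x)\}$. By (F1), $p_S(x+y)+p_S(x-y)\ge2p_S(x)+\partial_y^2p_S(x)$. Averaging over $y\sim N(0,2\Sigma/3)$ gives $p_T(x)\ge p_S(x)+\frac13\mathrm{tr}\{\Sigma\nabla^2p_S(x)\}$, as required.
\end{proof}

\section{Covering a boundary by truncated powers}\label{app:cover}

Fix $r\in\{3,5\}$. For $y\in\R$ and $h>0$ let
\[
\omega_{y,h}(x)=\Big(1+\frac{x-y}{h}\Big)_+^r=\frac{(x-a)_+^r}{(y-a)^r},\qquad a=y-h .
\]
We call $a$ the knot, and we set $\omega_{y,\infty}\equiv1$.

\subsection{One analysis}

Let $W$ be a centered normal or a scaled chi variable. Its density $\phi$ is log-concave. For $y>\E W$ define
\[
C(y)=\inf_{h>0}\E\,\omega_{y,h}(W),\qquad C(\infty)=0 .
\]
The bound $C(y)\le c_r\PP(W\ge y)$ is due to \citet{Pinelis98}. We need it for the increments of $C$.

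\begin{lemma}\label{lem:one}
(i) The infimum is attained at a unique $h(y)$, which is nonincreasing in $y$. The knot $y-h(y)$ is nonnegative if $y\ge\E W_+^r/\E W_+^{r-1}$.

(ii) For $\E W<y<y'\le\infty$, we have $C(y)-C(y')\le c_r\,\PP(y\le W<y')$.

(iii) If $W\sim N(0,1)$, then $y\,h(y)$ is nondecreasing.
\end{lemma}

\begin{proof}
(i) Let $A_j(a)=\E(W-a)_+^j$, $m=A_r/A_{r-1}$ and $z(a)=a+m(a)$. We have $A_j'=-jA_{j-1}$. The function $A_r$ is a convolution of log-concave functions, so $m=-rA_r/A_r'$ is nonincreasing. By the Cauchy--Schwarz inequality,
\[
z'=(r-1)(A_rA_{r-2}/A_{r-1}^2-1)>0 .
\]
Also $z(a)=\E[W(W-a)_+^{r-1}]/A_{r-1}(a)\to\E W$ as $a\to-\infty$. So $z$ maps $\R$ increasingly onto $(\E W,\infty)$.

For $a<y$, the derivative of $\log\{A_r(a)/(y-a)^r\}$ is $r/(y-a)-r/m(a)$, which has the sign of $z(a)-y$. The optimal knot is thus $a=z^{-1}(y)$, and $h(y)=m(a)$. This proves (i).

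(ii) Let $a$ and $h$ be optimal for $y$. Differentiating the minimum gives
\[
-C'(y)=rA_r(a)/h^{r+1}=rA_{r-1}(a)/h^r .
\]
The probability density $q(s)=s^{r-1}\phi(s+a)/A_{r-1}(a)$ on $(0,\infty)$ has mean $h$. Let $g(s)=(r/h)^rs^{r-1}e^{-rs/h}/(r-1)!$ be the gamma density with the same mean. Relative entropy is nonnegative, and $\int q(s)\log\phi(s+a)\,ds\le\log\phi(y)$ by Jensen's inequality. Hence
\[
0\le\int q\log\frac qg\le\log\frac{\phi(y)\,(r-1)!\,(eh/r)^r}{A_{r-1}(a)} .
\]
Thus $-C'(y)\le c_r\phi(y)$. Integrate, using $C(y)\le A_r(0)/y^r\to0$ when $y'=\infty$.

(iii) Here $q(s)\propto s^{r-1}e^{-s^2/2-as}$. Let $\kappa_2,\kappa_3$ be its second and third cumulants, so that $d\kappa_2/da=-\kappa_3$. The function $L=-q'/q=s+a-(r-1)/s$ is concave, and $\int LPq=\int P'q$ for every polynomial $P$. Taking $P(s)=s$ gives $y\,h(y)=r-\kappa_2$. It therefore suffices to show that $\kappa_3\ge0$.

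Take $P(s)=(s-h)^2-(\kappa_3/\kappa_2)(s-h)-\kappa_2$. It is orthogonal to affine functions under $q$, so it has two roots in $(0,\infty)$. Subtract from $L$ its chord through these roots. By concavity, the product of the difference with $P$ is nonpositive. So $-\kappa_3/\kappa_2=\int LPq\le0$.
\end{proof}

\subsection{Several analyses}

We treat two cases together. In case (S), $R_k=B_{t_k}$ for a real Brownian motion. In case (V), $R_k=\|B_{t_k}\|$ for a Brownian motion in $\R^d$, $d\ge2$, with state space $(0,\infty)$.

In both cases we may realize $R_{k+1}=X_k(R_k)$, where the random maps $X_k$ are independent of each other and of $R_1$, and are \emph{strictly increasing, convex and $1$-Lipschitz}. In case (S) they are translations. In case (V), use the flow of the Bessel equation $d\rho=d\beta+(d-1)\,dt/(2\rho)$, driven by a real Brownian motion $\beta$. Its solutions from positive starting points never reach zero. Subtracting the equations for two solutions gives
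\[
\frac{\rho_t-\tilde\rho_t}{\rho_0-\tilde\rho_0}=\exp\Big(-\int_0^t\frac{d-1}{2\rho_s\tilde\rho_s}\,ds\Big).
\]
This slope lies in $(0,1]$ and increases with both starting points, which gives the three properties.

Write $P_kg(x)=\E g(X_k(x))$. Assume $b_k>\E R_k$ for every $k$. Let $C_k$ and $h_k=h(b_k)$ be given by Lemma~\ref{lem:one} for $W=R_k$, and let $a_k=b_k-h_k$. A \emph{mixture} means an integral against a nonnegative measure.

\begin{proposition}\label{prop:cover}
There are functions $\delta_1,\dots,\delta_K$ of polynomial growth such that, with $u_K=\delta_K$ and $u_k=\delta_k+P_ku_{k+1}$, the following hold.
\begin{enumerate}
\item[(a)] $u_k\ge1$ on $[b_k,\infty)$.
\item[(b)] $\E u_1(R_1)=\sum_k\E\delta_k(R_k)\le c_r\,\PP(R_k\ge b_k\text{ for some }k)$.
\item[(c)] $\delta_k(x)\ge0$ for $x\le b_k$.
\item[(d)] If $h_1\le\dots\le h_K$, then $\delta_k$ is a mixture of the functions $(x-a)_+^{r-1}$, $a\ge a_k$.
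\item[(e)] In case (S), $u_k$ is a mixture of the functions $(x-a)_+^r$, $a\in\R$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Construction.} We define random pairs $(D_k,H_k)$ backwards, starting from $(D_K,H_K)=(b_K,h_K)$ and $\delta_K=\omega_{b_K,h_K}$. Given $(D_{k+1},H_{k+1})$, let
\[
D_k'=\inf\{x:X_k(x)\ge D_{k+1}\},\qquad H_k'=H_{k+1}/\dot X_k(D_k'),
\]
where $\dot X_k$ is the right derivative. If $D_k'=0$ in case (V), put $H_k'=\infty$ instead. Then $H_k'\ge H_{k+1}$. Since $X_k$ lies above its tangent,
\begin{equation}\label{tangent}
\omega_{D_{k+1},H_{k+1}}(X_k(x))\ge\omega_{D_k',H_k'}(x),
\end{equation}
with equality in case (S). Let $a'=D_k'-H_k'$, and distinguish three cases.
\begin{enumerate}
\item[(0)] If $D_k'\le b_k$, put $(D_k,H_k)=(D_k',H_k')$.
\item[(1)] If $D_k'>b_k$ and $a'\ge a_k$, put $(D_k,H_k)=(b_k,h_k)$.
\item[(2)] If $D_k'>b_k$ and $a'<a_k$, put $D_k=b_k$. Using independent randomization, put $H_k=b_k-a'$ with probability $\vartheta=\omega_{D_k',H_k'}(b_k)$, and $H_k=h_k$ otherwise.
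\end{enumerate}
Define
\[
\Delta_k(x)=\E[\omega_{D_k,H_k}(x)\mid D_k',H_k']-\omega_{D_k',H_k'}(x),\qquad\delta_k(x)=\E\Delta_k(x).
\]
In case (2) we have $\omega_{D_k',H_k'}=\vartheta\,\omega_{b_k,b_k-a'}$. So in the three cases, respectively,
\begin{equation}\label{Delta}
\Delta_k=0,\qquad \Delta_k=\omega_{b_k,h_k}-\omega_{D_k',H_k'},\qquad\Delta_k=(1-\vartheta)\,\omega_{b_k,h_k}.
\end{equation}
By induction $H_k\ge\min_{j\ge k}h_j$. The negative parts of $D_k$ and $D_k'$ have all moments, so these expectations are finite and of polynomial growth.

\emph{Parts (a) and (e).} Backward induction using \eqref{tangent} gives $u_k\ge\E\,\omega_{D_k,H_k}$, with equality in case (S). Since $D_k\le b_k$, both parts follow.

\emph{Part (c).} Only case (1) needs attention, and only for $a'<x\le b_k$. There
\[
\frac{x-a'}{D_k'-a'}\le\frac{x-a'}{b_k-a'}\le\frac{x-a_k}{b_k-a_k},
\]
so $\Delta_k(x)\ge0$.

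\emph{Part (d).} Note that $(x-a)_+^r=r\int_a^\infty(x-s)_+^{r-1}ds$. This settles $\delta_K$ and case (2). In case (1) we have $a'\ge a_k$ and, by monotonicity, $H_k'\ge h_k$. Hence
\[
\Delta_k(x)=r\int_{a_k}^\infty\big\{h_k^{-r}-(H_k')^{-r}1_{\{s\ge a'\}}\big\}(x-s)_+^{r-1}ds
\]
has a nonnegative weight.

\emph{Part (b).} The equality follows from the recursion for $u_k$. The pair $(D_k',H_k')$ is independent of $R_k$. We claim that in cases (1) and (2),
\begin{equation}\label{cost}
\E[\Delta_k(R_k)\mid D_k',H_k']\le C_k(b_k)-C_k(D_k').
\end{equation}
In case (1) this follows from \eqref{Delta} and the definition of $C_k$. In case (2) the left side is $(1-\vartheta)C_k(b_k)$. Trying the knot $a_k$ in the definition of $C_k(D_k')$, and then using $a'<a_k$, gives
\[
C_k(D_k')\le\Big(\frac{b_k-a_k}{D_k'-a_k}\Big)^rC_k(b_k)\le\Big(\frac{b_k-a'}{D_k'-a'}\Big)^rC_k(b_k)=\vartheta\,C_k(b_k).
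\]
This proves \eqref{cost}. With $D_K'=\infty$, Lemma~\ref{lem:one}(ii) now yields
\[
\E\delta_k(R_k)\le c_r\,\PP(b_k\le R_k<D_k'),\qquad k=1,\dots,K.
\]

Finally, $D_k=\min(b_k,D_k')$, and $R_k\ge D_k'$ if and only if $R_{k+1}\ge D_{k+1}$. By induction, $R_k<D_k'$ if and only if $R_j<b_j$ for all $j>k$. So $\{b_k\le R_k<D_k'\}$ is the event that the last crossing occurs at analysis $k$. These events partition the event that some crossing occurs, and summing over $k$ proves (b).
\end{proof}

\section{Proofs of the results in Section~\ref{sec:results}}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

If some $b_k\le0$, then $\alpha\ge1/2$ and the bound is trivial. So assume that all $b_k>0$, and first assume \eqref{star}.

Let $h$ be the function in Lemma~\ref{lem:one} for $N(0,1)$, and put $\lambda_k=b_k/t_k$. By scaling, $h_k=\sqrt{t_k}\,h(\lambda_k\sqrt{t_k})$. Parts (iii) and (i) of that lemma give, in turn,
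\[
h_k\le\sqrt{t_{k+1}}\,h(\lambda_k\sqrt{t_{k+1}})\le\sqrt{t_{k+1}}\,h(\lambda_{k+1}\sqrt{t_{k+1}})=h_{k+1}.
\]
Apply Proposition~\ref{prop:cover} in case (S) with $r=5$. By (d), each $\delta_j$ is a mixture of functions $(x-a)_+^4$. Define
\begin{equation}\label{Udef}
U(t,x)=\sum_{j:\,t_j\ge t}\E\,\delta_j(x+B_{t_j-t}).
\end{equation}
By (b), $U(0,0)\le c_5\alpha$. By Lemmas~\ref{lem:adm} and \ref{lem:super} and Tonelli's theorem, $U(V_n,M_n)$ is a nonnegative supermartingale. Each $\delta_j$ is nonnegative and convex, so for $t\le t_k$ and $x\ge b_k$,
\begin{equation}\label{geone}
U(t,x)\ge\sum_{j\ge k}\E\,\delta_j(x+B_{t_j-t_k})=u_k(x)\ge1 .
\end{equation}
The maximal inequality for nonnegative supermartingales now gives \eqref{main}.

For a general design, let $b_k^*=t_k\min_{j\le k}b_j/t_j$. These boundaries satisfy \eqref{star} and $b_k^*\le b_k$, so it suffices to show that their nominal level is at most $2\alpha$. Suppose that $k$ is the last index with $B_{t_k}\ge b_k^*$, and let $j\le k$ attain the minimum defining $b_k^*$. Given $B_{t_k},\dots,B_{t_K}$, the variable $B_{t_j}$ is symmetric about $(t_j/t_k)B_{t_k}\ge b_j$. So $B_{t_j}\ge b_j$ with conditional probability at least $1/2$. Summing over $k$ completes the proof. \qed

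\subsection{Proof of Corollary~\ref{cor:curve}}

Take a countable dense subset of $I$, including the right endpoint if it belongs to $I$. If $V_n\in I$ and $M_n>b(V_n)$, then by continuity $M_n\ge b(t)$ for some $t\ge V_n$ in this subset. Apply Theorem~\ref{thm:main} to an increasing sequence of finite sets that exhausts it. \qed

\subsection{Proof of Theorem~\ref{thm:vec}}

Use case (V) with $r=5$, noting that $b_k\ge\sqrt{t_k}\,\E\chi_{d+4}>\E R_k$. With $h$ the function in Lemma~\ref{lem:one} for $\chi_d$, we have $h_k=\sqrt{t_k}\,h(b_k/\sqrt{t_k})$. This is nondecreasing in $k$ by part (i) of that lemma. Since $\E\chi_d^5/\E\chi_d^4=\E\chi_{d+4}$, part (i) also gives $a_k\ge0$.

By Proposition~\ref{prop:cover}(d) and Lemma~\ref{lem:adm}, $\delta_j(\|x\|)$ is therefore a mixture of admissible functions. Define
\[
U(V,x)=\sum_{j:\,V\preceq t_jI_d}\E\,\delta_j(\|x+N_{t_jI_d-V}\|).
\]
By Lemma~\ref{lem:super}, $U(V_n,M_n)$ is a nonnegative supermartingale, and its initial value is bounded by Proposition~\ref{prop:cover}(b). If $V\preceq t_kI_d$, then $t_jI_d-V\succeq(t_j-t_k)I_d$ for $j\ge k$. As in \eqref{geone}, convexity gives $U(V,x)\ge u_k(\|x\|)\ge1$ for $\|x\|\ge b_k$. The maximal inequality finishes the proof. \qed

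\subsection{Proof of Theorem~\ref{thm:sym}}

We use Eaton's comparison: if $g$ is a mixture of functions $(x-a)_+^3$, then
\begin{equation}\label{eaton}
\tfrac12\{g(x+s)+g(x-s)\}\le\E g(x+sZ).
\end{equation}
Indeed, $z\mapsto(x+sz-a)_+^3$ has a convex second derivative, so it lies above the cubic that interpolates it doubly at $\pm1$. That cubic has the same mean under $Z$ as under a random sign.

(i) As in the proof of Theorem~\ref{thm:main}, we may assume \eqref{star} and $b_k>0$, and then the $h_k$ are nondecreasing. Define $U$ by \eqref{Udef}, now with $r=3$. The $\delta_j$ are nonnegative and convex by (d). So \eqref{geone} holds, and $\E U(t+s^2,x+sZ)\le U(t,x)$.

For $t\le t_K$ we have $U(t,x)=\E u_k(x+B_{t_k-t})$, where $k$ is the least index with $t_k\ge t$. By (e), every $U(t,\cdot)$ is thus a mixture of functions $(x-a)_+^3$. Conditioning on $\mF_{n-1}$ and $|\xi_n|=s$ and applying \eqref{eaton} shows that $U(V_n,M_n)$ is a supermartingale. Its initial value is at most $c_3\alpha$, and the result follows.

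(ii) Let $n_1<\dots<n_K$ be the indices with finite boundary, relabel those boundaries $b_1,\dots,b_K$, and put $t_k=\sum_{i\le n_k}s_i^2$. We may assume $K\ge1$ and $b_k>0$. Apply Proposition~\ref{prop:cover} in case (S) with $r=3$.

For convex $g$, the conditional mean of $g(x+\xi_i)$ is at most $\frac12\{g(x+s_i)+g(x-s_i)\}$. Repeated use of this, \eqref{eaton} and (e) gives
\[
\E[u_{k+1}(M_{n_{k+1}})\mid\mF_{n_k}]\le P_ku_{k+1}(M_{n_k}),\qquad\E u_1(M_{n_1})\le\E u_1(B_{t_1}).
\]
We show by backward induction that
\[
\PP(M_{n_j}\ge b_j\text{ for some }j\ge k\mid\mF_{n_k})\le u_k(M_{n_k}).
\]
On $\{M_{n_k}\ge b_k\}$ this is (a). On the complement, the left side is zero if $k=K$. Otherwise it is at most $P_ku_{k+1}(M_{n_k})$, which is at most $u_k(M_{n_k})$ by (c). Take $k=1$ and use (b). \qed

\subsection{Proof of Proposition~\ref{prop:sharp}}

(i) Take $\xi_i=\varepsilon_i/\sqrt N$ and $\sigma_i^2=1/N$, so that $V_n=n/N$. Apply the multivariate central limit theorem at the indices $\lfloor Nt_k\rfloor$.

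(ii) As in \citet{BD15}, take two random signs, $K=1$ and $t_1=b_1=2$. The ratio of the two probabilities is $1/\{4\PP(Z\ge\sqrt2)\}>3.17$.

(iii) Let the $\xi_i$ be i.i.d.\ and bounded, with mean zero, variance $\sigma_i^2=1$ and $(1-3w)\E\xi_1^3>0$. Put $\eta_i=\xi_i-\lambda(w\xi_i^2+1-w)/2$. As $\lambda\downarrow0$,
\[
\E e^{\lambda\eta_1}=1+\tfrac16(1-3w)\lambda^3\,\E\xi_1^3+O(\lambda^4).
\]
Fix $\lambda>0$ for which this exceeds one. Since $\E\eta_1<0$, there is $\gamma\in(0,\lambda)$ with $\E e^{\gamma\eta_1}=1$. By optional stopping, the random walk $\sum_{i\le n}\eta_i=M_n-\lambda V_n/2$ exceeds $a>0$ with probability at least $e^{-\gamma(a+\|\eta_1\|_\infty)}$. Brownian motion reaches the line $a+\lambda t/2$ with probability $e^{-\lambda a}$.

If \eqref{main} held under \eqref{star} with some constant, Corollary~\ref{cor:curve} would hold for this line with the same constant. Letting $a\to\infty$ gives a contradiction. \qed

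\end{document}
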